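# Sample Complexity and Optimality of Empirical Bayes Hyperparameter Selection in the Latent Dirichlet Allocation Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperparameters of Latent Dirichlet Allocation (LDA) are commonly selected by maximizing the marginal likelihood. Existing guarantees concern the computation of this maximizer for a given corpus. We study its statistical accuracy for a corpus of $D$ documents of length $n$, with $K$ topics and a vocabulary of $V$ words. As $K\to\infty$, the hyperparameters can be estimated consistently if and only if $Dn^2/(K^2V)\to\infty$. In contrast, no difference between two topics can be estimated until $Dn^2$ is of order $K^4V$. Between these thresholds, when $V\ge K^2$, the minimax mean squared error is of order $K^2V/(Dn^2)$. The empirical Bayes estimate attains this rate up to logarithmic factors, and its error drops abruptly beyond the second threshold. Inside the window, under polynomial growth conditions, we prove local asymptotic normality in the document-level hyperparameter. There the empirical Bayes estimate is efficient, and is asymptotically equivalent to a closed-form function of two counts of repeated words. The proofs rest on an exact decomposition of the score into two-topic problems.

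*Key words and phrases:* Empirical Bayes inference, latent Dirichlet allocation, local asymptotic normality, minimax rate, phase transition.

## 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) represents each document of a corpus as a mixture of $K$ topics, which are distributions on a vocabulary of $V$ words. We consider $D$ documents of $n$ words each, and code word $i$ of document $d$ as a standard basis vector $w_{di}\in\mathbb R^V$. With the topic labels summed out, the model is as follows.

1. The topics $\beta_1,\dots,\beta_K$ are iid $\mathrm{Dir}_V(\eta,\dots,\eta)$.
2. Independently of the topics, $\theta_1,\dots,\theta_D$ are iid $\mathrm{Dir}_K(\alpha,\dots,\alpha)$.
3. Given these variables, the words are independent, and $w_{di}$ has distribution $p_d=\sum_k\theta_{dk}\beta_k$.

Let $h=(\eta,\alpha)$, and let $P_h$ denote the model indexed by $h$. The marginal likelihood $m(h)$ is the probability of the observed corpus $\boldsymbol w$ under $P_h$. The empirical Bayes estimate is $\hat h=\arg\max_h m(h)$.

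The function $m$ is a sum of $K^{Dn}$ terms, and much work has gone into approximating $\hat h$. Blei et al. (2003) used variational EM, and Wallach (2006) used Monte Carlo EM. George and Doss (2018), building on Doss and Park (2018), developed a Markov chain method with asymptotically valid error margins, and Xia and Doss (2020) gave a more scalable one. These margins measure the distance between the output of an algorithm and $\hat h$. They leave open how close $\hat h$ is to the true value. Standard likelihood theory does not answer this, because the documents share the same random topics.

George and Doss (2018, Section 2.3) also made an intriguing observation. On a simulated corpus of $10^5$ documents, their estimate had stabilized when only 200 documents had been used. That subsample contains 16,000 words, while the topics have about 25,000 parameters. This suggests that the hyperparameters can be learned long before the topics can.

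Much of the statistical theory of LDA concerns recovery of the topics (Tang et al. 2014; Huang et al. 2018). Dirichlet parameters are then estimated after the topics, or jointly with them (Arora et al. 2012; Nguyen and Ho 2027). Results for related models would lead one to expect that this is unavoidable. In sparse block models with a fixed number of communities, the parameters cannot be estimated consistently below the threshold for recovering the communities (Mossel et al. 2015, 2024).

Another approach is to match moments. Da Silva et al. (2023) obtain closed-form hyperparameters for Poisson factorization in this way. Cai et al. (2024) use a count of repeated words to test whether a corpus has more than one topic, and the scale $K^2V/n^2$ found below can be read off their power calculation. Their lower bound is for a least favorable alternative, so it does not exclude a better procedure for LDA. To our knowledge, neither the optimality of such moment methods for LDA nor their relation to $\hat h$ has been established.

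We show that the hyperparameters require on the order of $K^2V/n^2$ documents, while the topics require at least on the order of $K^4V/n^2$. We bound the error of $\hat h$ on both sides of the second threshold. Between the thresholds, we identify $\hat h$ to first order with an explicit statistic. Section 2 gives the upper and lower bounds, and Section 3 gives the explicit form of $\hat h$. Section 4 describes the reduction to two-topic problems, which is the main new tool. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Accuracy of the Empirical Bayes Estimate and the Number of Documents Needed

The following conditions are in force throughout.

**C1** The hyperparameter space is $\mathcal H=[h_-,h_+]^2$, with $0<h_-<h_+<\infty$ fixed, and $\hat h$ is any maximizer of $m$ over $\mathcal H$.

**C2** The number of topics is known, $2\le K\le\min(D,V)$, and $n\ge2$.

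Positive constants $c,C$ depend only on $\mathcal H$, unless a subscript such as $q$ indicates otherwise, and may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Put

$$\rho=\frac{Dn^2}{K^4V},\qquad \Delta=\frac1{K^2\rho}+\frac1{KD},\qquad L=\log(DnV).$$

Since $L>2$, a factor $L^C$ absorbs constants.

### 2.1 A Closed-Form Estimate

Say that two distinct positions in the corpus *match* if they contain the same word. Let $f_{\rm in}$ be the proportion of matches among pairs of positions in the same document, and let $f_{\rm out}$ be the proportion among pairs in different documents. Both can be computed in one pass through the corpus. Set $A=f_{\rm in}-f_{\rm out}$ and $B=f_{\rm out}-1/V$. Then $EB=r/(KV)$ and $EA=(K-1)\lambda$ (see Section A.1), where

$$r=r(h)=\frac{V-1}{V\eta+1},\qquad \lambda=\lambda(h)=\frac{r}{KV(K\alpha+1)}. \tag{2.1}$$

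Solving the two moment equations gives $\tilde h=(\tilde\eta,\tilde\alpha)$, with

$$\tilde\eta=\frac{V-1}{KV^2B}-\frac1V,\qquad \tilde\alpha=\frac{(K-1)B}{KA}-\frac1K. \tag{2.2}$$

Each coordinate is clipped to $[h_-,h_+]$, and is set to $h_+$ if its denominator is zero.

More generally, let $h'$ be the clipped solution of (2.1) for arbitrary values $(r',\lambda')$. Since $r\asymp1$ and $\lambda\asymp1/(K^2V)$ on $\mathcal H$, for every $h\in\mathcal H$ we have

$$|\eta'-\eta|\le C|r'-r(h)|,\qquad |h'-h|\le C\bigl(|r'-r(h)|+|\lambda'/\lambda(h)-1|\bigr). \tag{2.3}$$

### 2.2 Upper and Lower Bounds

**Theorem 1** *For every $h\in\mathcal H$, the following hold under $P_h$.*

1. $E|\tilde h-h|^2\le C(\Delta+1/V)$.
2. $E|\hat h-h|^2\le L^C(\Delta+1/V)$, *and* $E(\hat\eta-\eta)^2\le L^C(\Delta/D+1/V)$.
3. *There is a constant $C_1$ such that if $\rho\ge L^{C_1}$, then* $E|\hat h-h|^2\le L^C\{1/(KD)+1/V\}$.

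**Theorem 2** *There is a constant $\rho_0>0$ such that the following hold for all estimators $\bar\eta$ and $\bar\alpha$.*

1. $\sup_hE_h(\bar\eta-\eta)^2\ge c/(KV)$ *and* $\sup_hE_h(\bar\alpha-\alpha)^2\ge c/(KD)$.
2. *If $\rho\le\rho_0$, then, even when $\eta$ is known,*
$$\sup_\alpha E_h(\bar\alpha-\alpha)^2\ge c\min\Bigl\{1,\frac{K^2V}{Dn^2}\Bigr\}.$$
3. *If $\rho\le\rho_0$, then every unit vector $\hat e\in\mathbb R^V$ computed from $\boldsymbol w$ and $h$ satisfies*
$$P_h\Bigl(\max_{k\ne l}\frac{|\langle\hat e,\beta_k-\beta_l\rangle|}{|\beta_k-\beta_l|}>CV^{-1/8}\Bigr)\le C\Bigl(\frac1D+\frac1V\Bigr).$$

It follows that, as $K\to\infty$, uniformly consistent estimation of $h$ is possible if and only if $Dn^2/(K^2V)\to\infty$. When $V\ge K^2$, the two theorems give the following picture for the minimax mean squared error.

| Size of $Dn^2/V$ | Minimax error for $h$ | Differences between topics |
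|---|---|---|
| at most $\min(K^2,\rho_0K^4)$ | $\asymp1$ | not estimable |
| from $K^2$ to $\rho_0K^4$ | $\asymp K^2V/(Dn^2)$ | not estimable |
| at least $L^{C_1}K^4$ | $\le L^C\{1/(KD)+1/V\}$ | not studied here |

At the upper end of the middle range the error is still of order $K^{-2}$. Polylogarithmically many times more documents bring it down to the bound in the last row. That bound is optimal up to logarithmic factors if $K$ is bounded or $V\ge KD$.

**Remark 1** *A subsample of documents is an LDA corpus with the same $h$, so Theorem 1 bounds the distance between the subsample and full-corpus estimates. The experiment described in the text of George and Doss (2018, Section 2.3) has $K=50$, $V=500$ and $n=80$. This gives $K^2V/n^2\approx195$ and $K^4V/n^2\approx4.9\times10^5$. Our constants are unspecified, so the agreement with their 200 documents should be read only as one of order of magnitude.*

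**Remark 2** *Remark 2 of George and Doss (2018) appeals to a normal limit for $D^{1/2}(\hat h-h)$. By Part 1 of Theorem 2, no estimator of $\eta$ is consistent when $K$ and $V$ are fixed, however large $D$ is.*

## 3 An Explicit Form for the Empirical Bayes Estimate

We now consider a sequence of problems with $K\to\infty$ that stays inside the middle range.

**C3** For some fixed $\epsilon\in(0,1)$, we have $K^{-2+\epsilon}\le\rho\le K^{-\epsilon}$ and $K^2\le V\le K^{1/\epsilon}$.

**Theorem 3** *Assume C3. Let the true value $h_0=(\eta_0,\alpha_0)$ be a fixed interior point of $\mathcal H$, and put*
$$\mathcal I=\frac{Dn(n-1)}{2K^2V\alpha_0^4\eta_0^2},\qquad Z=\mathcal I^{1/2}(\tilde\alpha-\alpha_0).$$
*Then:*

1. $\mathcal I^{1/2}|\hat h-\tilde h|\to0$ *in probability.*
2. *For every $t_0>0$, in probability,*
$$\sup_{|t|\le t_0}\Bigl|\log\frac{m(\eta_0,\alpha_0+t\mathcal I^{-1/2})}{m(h_0)}-tZ+\frac{t^2}2\Bigr|\to0.$$
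3. *Both $Z$ and $\mathcal I^{1/2}(\hat\alpha-\alpha_0)$ converge in distribution to $\mathcal N(0,1)$. In particular,*
$$\tilde\alpha\pm1.96\,K\tilde\alpha^2\tilde\eta\,\bigl\{2V/(Dn(n-1))\bigr\}^{1/2}$$
*is an asymptotic 95% confidence interval for $\alpha_0$.*

**Remark 3** *Parts 2 and 3 give local asymptotic normality, with central sequence $Z$. Hence $\tilde\alpha$ and $\hat\alpha$ are regular and efficient, even among estimators that know $\eta_0$ (van der Vaart 1998, Chapter 8). By Part 1, exact maximization of $m$ would change (2.2) by an amount that is negligible compared with its statistical error.*

## 4 Reduction of the Score to Two-Topic Problems

Theorems 2 and 3 require control of the score

$$S=\frac{\partial\log m(h)}{\partial\alpha}=E\Bigl[\sum_{d,k}(\log\theta_{dk}-E\log\theta_{dk})\,\Big|\,\boldsymbol w\Bigr].$$

The usual method compares the model with a null model through the second moment of the likelihood ratio (Mossel et al. 2015; Banks et al. 2018). Once $K^2\rho$ is large, however, the statistic $A$ separates LDA from a model without topics. We therefore split $S$ into $\binom K2$ terms, and apply the moment method to each term with its own null model.

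The splitting comes from writing the Wright–Fisher generator as a sum over pairs of coordinates, and solving the Stein equation of the beta distribution (Döbler 2015).

**Lemma 1** *There is a symmetric function $T$, depending on $K$ and $\alpha$, such that for $\theta\sim\mathrm{Dir}_K(\alpha,\dots,\alpha)$ and all $q\ge2$,*
$$\sum_k(\log\theta_k-E\log\theta_k)=\frac1K\sum_{k<l}T(\theta_k,\theta_l),$$
$$E[T(\theta_1,\theta_2)\mid\theta_1+\theta_2]=0,\qquad\|T(\theta_1,\theta_2)\|_q\le C_q.$$

Consider the pair $(1,2)$, and write
$$\theta_{d1},\theta_{d2}=\tfrac12s_d(1\pm x_d),\qquad \beta_{1v},\beta_{2v}=b_v(1\pm y_v).$$
Let $\mathcal F$ be generated by $b$, the $s_d$'s, and all $\beta_k$ and $\theta_{dk}$ with $k\ge3$. Inspection of the Dirichlet densities shows that, given $\mathcal F$:

- The $x_d$'s are iid with density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$, and are independent of $y$.
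- The vector $y$ consists of iid variables with density proportional to $(1-y^2)^{\eta-1}$, conditioned on $\langle b,y\rangle=0$.

Moreover,
$$p_{dv}=\bar p_{dv}(1+x_dg_{dv}y_v),\qquad \bar p_{dv}=s_db_v+\sum_{k\ge3}\theta_{dk}\beta_{kv},\qquad g_{dv}=\frac{s_db_v}{\bar p_{dv}}\le1.$$

Given $\mathcal F$, the variable $T(\theta_{d1},\theta_{d2})$ is an even function $T_d(x_d)$ with mean zero. Let $S_{12}=E[\sum_dT_d\mid\mathcal F,\boldsymbol w]$, and define $S_{kl}$ in the same way for the other pairs. By Lemma 1,

$$S=E\Bigl[\frac1K\sum_{k<l}S_{kl}\,\Big|\,\boldsymbol w\Bigr]. \tag{4.1}$$

Given $\mathcal F$, let $Q$ be the law under which the words are independent and $w_{di}$ has distribution $\bar p_d$. Let $v_{di}$ be the vocabulary index of $w_{di}$. For complex $\zeta$ and $\omega$, define

$$\Lambda(\zeta,\omega)=E_{x,y}\prod_d\Bigl\{(1+\omega T_d(x_d))\prod_i(1+\zeta x_dg_{dv_{di}}y_{v_{di}})\Bigr\},$$

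where $E_{x,y}$ integrates over the law of $(x,y)$ given $\mathcal F$, with the corpus held fixed. Then $\Lambda_0=\Lambda(1,0)$ is the conditional density of the corpus with respect to $Q$. With $\Lambda_1=\partial_\omega\Lambda(1,0)$, Bayes' formula gives $S_{12}=\Lambda_1/\Lambda_0$.

**Lemma 2** *There are constants $\delta,c_0>0$ such that if $\max_vb_v^2\le\delta|b|^2$, then for all nonzero $a\in\mathbb R^V$ and all $v,v'$,*
$$E_y\exp\bigl(c_0\langle a,y\rangle^2/|a|^2\bigr)\le2,\qquad\Bigl|E_y[y_vy_{v'}]-\frac{1\{v=v'\}}{2\eta+1}\Bigr|\le C\frac{b_vb_{v'}}{|b|^2}.$$

**Lemma 3** *For each even $q\ge2$ there is $c_q>0$ with the following property. Suppose $\rho\le(c_q/2)^4$, and put $R=\min\{K,c_q\rho^{-1/4}\}$. There is an event $\mathcal A\in\mathcal F$, with $P(\mathcal A^c)\le C_q(D^{-q}+V^{-q})$, on which the hypothesis of Lemma 2 holds and*
$$\|\Lambda(\zeta,\omega)\|_{L^q(Q)}\le2\qquad\text{for all }|\zeta|\le R,\ |\omega|\le1.$$

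The polynomial $\Lambda$ is even in $\zeta$, and $\Lambda(0,\omega)=1$. By Cauchy's formula, on $\mathcal A$ the coefficients of $\zeta^j$ and $\zeta^j\omega$ have norm at most $2R^{-j}$. Let $Z_{12}$ be the coefficient of $\zeta^2\omega$. Since $R\ge2$, on $\mathcal A$ we have, in $L^q(Q)$,

$$\|\Lambda_0-1\|+\|\Lambda_1\|+\|Z_{12}\|\le CR^{-2},\qquad\|\Lambda_1-Z_{12}\|\le CR^{-4}. \tag{4.2}$$

Substituting the first bound into (4.1) gives the lower bound on the risk. The second reduces the score to $K^{-1}\sum_{k<l}Z_{kl}$, which turns out to be approximately a multiple of $A-EA$.

## 5 Discussion

When there are many topics, the hyperparameters can be learned from a corpus that is smaller, by a factor of order $K^2$, than any corpus from which the topics can be learned. In the range covered by Theorem 3, maximizing the marginal likelihood amounts to comparing the repetition of words within and between documents.

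Several questions remain. We have located the drop in risk only between $\rho=\rho_0$ and $\rho=L^{C_1}$. Beyond it, our bounds can differ by a factor of $K$ as well as by logarithms. The logarithms in Theorem 1 may be unnecessary, as they are for the limit law in Theorem 3. We have not treated asymmetric priors, unequal document lengths, or hyperparameters that tend to zero with $K$.

Finally, all the results assume that the corpus is generated by LDA. In real text, words repeat within a document for reasons unrelated to its topics. This inflates $A$ and lowers $\tilde\alpha$. Theorem 3 suggests, but does not prove, that an empirical Bayes estimate computed from a small subsample has the same sensitivity.

## Appendix

### A.1 Moment Bounds

For martingale differences $X_i$ and $q\ge2$, Rio (2009, Theorem 2.1) gives

$$\Bigl\|\sum_iX_i\Bigr\|_q^2\le(q-1)\sum_i\|X_i\|_q^2. \tag{A.1}$$

Write $X=O_*(a)$ if $\|X\|_q\le Cq^Ca$ for all $q\ge2$. Such bounds can be added and multiplied. By Markov's inequality, they imply that $|X|\le L^Ca$ outside an event whose probability is at most any prescribed negative power of $DnV$.

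In any dimension, $u$ denotes the uniform probability vector and $\Pi$ the projection onto $u^\perp$. The Frobenius norm is $\|\cdot\|_F$.

**Lemma 4** *Let $x\sim\mathrm{Dir}_\nu(\gamma,\dots,\gamma)$, with $\gamma\in[h_-,h_+]$. For a vector $a$ and a symmetric matrix $H$, put $Y=(x-u)^\top H(x-u)$. Then*
$$\langle a,x-u\rangle=O_*(|a|/\nu),\qquad Y-EY=O_*(\|H\|_F/\nu^2).$$

*Proof.* Write $x=G/G_+$, where the $G_j$'s are iid gamma variables of shape $\gamma$, and their sum $G_+$ is independent of $x$. With $G^\circ=G-EG$,
$$G_+\langle a,x-u\rangle=\langle\Pi a,G^\circ\rangle,$$
$$G_+^2(Y-EY)=\{G^{\circ\top}\Pi H\Pi G^\circ-E(G^{\circ\top}\Pi H\Pi G^\circ)\}-(EY)(G_+^2-EG_+^2).$$
By (A.1), the first expression is $O_*(|a|)$. The term in braces is $O_*(\|H\|_F)$: apply (A.1) once to its diagonal part and twice to its off-diagonal part. Also $|EY|\le C\nu^{-3/2}\|H\|_F$ and $G_+^2-EG_+^2=O_*(\nu^{3/2})$. Now use independence and $\|G_+\|_q\ge\nu\gamma$. □

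Let $\mu=K^{-1}\sum_k\beta_k$ and $W_{kl}=V\langle\beta_k-u,\beta_l-u\rangle-r1\{k=l\}$. Then $EW_{kk}=0$, and $E[W_{kl}\mid\beta_l]=0$ for $k\ne l$. Lemma 4 and (A.1) give

$$\begin{gathered}K\theta_{dk},\ V\beta_{kv}=O_*(1),\qquad V\mu_v-1,\ V(p_{dv}-\mu_v)=O_*(K^{-1/2}),\\ W_{kl}=O_*(V^{-1/2}),\qquad \operatorname{tr}W,\ \sum_lW_{kl}=O_*\bigl(\sqrt{K/V}\bigr),\qquad\sum_{k,l}W_{kl}=O_*\bigl(K/\sqrt V\bigr).\end{gathered} \tag{A.2}$$

Let $\boldsymbol\beta$ be the matrix with rows $\beta_k$, and put
$$M=\operatorname{Cov}(p_d\mid\boldsymbol\beta)=\frac{\boldsymbol\beta^\top\Pi\boldsymbol\beta}{K(K\alpha+1)},\qquad\Gamma=M+\frac{\operatorname{diag}(\mu)}n.$$
The eigenvalues of $M$ are zeros and the numbers $\lambda(1+e_j)$, $j<K$, where the $e_j$'s are the eigenvalues of $\Pi W\Pi/r$ on $u^\perp$. Hence

$$KV|\mu-u|^2-r=O_*(V^{-1/2}),\qquad\sum_je_j=O_*\bigl(\sqrt{K/V}\bigr),\qquad\sum_je_j^2=O_*(K^2/V), \tag{A.3}$$

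and the first two quantities have mean zero. Since $K\le V$, we get $\|M\|_F^2=O_*(K\lambda^2)$. Using also (A.2) and $\Pi\boldsymbol\beta(\mu-u)=\Pi W\mathbf 1/(KV)$, we obtain

$$K^2V^2\|\Gamma\|_F^2=O_*(D\Delta),\qquad K^2V^2(\mu-u)^\top\Gamma(\mu-u)=O_*(1/V+K/n). \tag{A.4}$$

Let $\bar w_d=n^{-1}\sum_iw_{di}$. For a group of $D'\ge2$ documents, define

$$\hat M=\frac1{D'n(n-1)}\sum_d\sum_{i\ne j}w_{di}w_{dj}^\top-\frac1{D'(D'-1)}\sum_{d\ne d'}\bar w_d\bar w_{d'}^\top. \tag{A.5}$$

This is unchanged if $\mu$ is subtracted from every word, and $E[\hat M\mid\boldsymbol\beta]=M$.

**Lemma 5** *For every matrix $H$,* $\operatorname{Var}(\langle\hat M,H\rangle\mid\boldsymbol\beta)\le(C/D')\|\Gamma^{1/2}H\Gamma^{1/2}\|_F^2$.

*Proof.* We may take $H$ symmetric. Condition on $\boldsymbol\beta$ and center the words at $\mu$. The second term of (A.5) is a degenerate U-statistic, and $\operatorname{Cov}(\bar w_d)\preceq\Gamma$. So it contributes at most $C\operatorname{tr}(H\Gamma H\Gamma)/D'^2$.

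The first term is an average over independent documents of
$$(p-\mu)^\top H(p-\mu)+\frac2n\sum_i(w_i-p)^\top H(p-\mu)+\frac1{n(n-1)}\sum_{i\ne j}(w_i-p)^\top H(w_j-p).$$
By Lemma 4, the first summand has variance at most $C\operatorname{tr}(HMHM)$. Minkowski's inequality gives $\|p_v\|_2\le C\mu_v$, and Lemma 4 gives $\|(H(p-\mu))_v\|_4^2\le C(HMH)_{vv}$. The other two summands therefore have variances at most
$$\frac Cn\sum_v\mu_v(HMH)_{vv}\qquad\text{and}\qquad\frac C{n^2}\sum_{v,v'}\mu_v\mu_{v'}H_{vv'}^2.$$
Each of the three bounds is at most $C\operatorname{tr}(H\Gamma H\Gamma)$. □

The statistics of Section 2.1, computed from the group, are $A=\operatorname{tr}\hat M$ and
$$B=\frac1{D'(D'-1)}\sum_{d\ne d'}\langle\bar w_d-u,\bar w_{d'}-u\rangle.$$
Their conditional means are $\operatorname{tr}M$ and $|\mu-u|^2$. Splitting $B$ into its linear and degenerate parts gives
$$\operatorname{Var}(B\mid\boldsymbol\beta)\le4(\mu-u)^\top\Gamma(\mu-u)/D'+4\|\Gamma\|_F^2/D'^2.$$
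Since $K/(Dn)\le1/V+\Delta/D$, Lemma 5 and (A.4) yield

$$\operatorname{Var}(KVA\mid\boldsymbol\beta)=O_*\Bigl(\frac D{D'}\Delta\Bigr),\qquad\operatorname{Var}(KVB\mid\boldsymbol\beta)=O_*\Bigl(\frac{D^2}{D'^2}\Bigl\{\frac1V+\frac\Delta D\Bigr\}\Bigr). \tag{A.6}$$

### A.2 Proof of Theorem 1

*Proof of Part 1* Combine (2.3), (A.3), and (A.6) with $D'=D$. □

To pass to $\hat h$, we use a version of the classical argument that converts tests into bounds for maximum likelihood estimates.

**Lemma 6** *There is a grid $\mathcal G\subset\mathcal H$ of at most $(DnV)^{C_0}$ points with the following properties. The point $h^\circ\in\mathcal G$ nearest to $\hat h$ satisfies*
$$|h^\circ-\hat h|\le(DnV)^{-3},\qquad|\nabla\log m(h^\circ)-\nabla\log m(\hat h)|\le1.$$
*For any sets of corpora $\mathcal E_{h'}$, $h'\in\mathcal G$, and any $h\in\mathcal H$,*
$$P_h(\boldsymbol w\in\mathcal E_{h^\circ})\le2\sum_{h'\in\mathcal G}P_{h'}(\mathcal E_{h'}).$$

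*Proof.* The joint probability of the words and their topic labels is a product of $4Dn$ factors. Each has one of the forms $\alpha+j$, $(K\alpha+j)^{-1}$, $\eta+j$ or $(V\eta+j)^{-1}$, with $j\ge0$. The logarithm of each factor has bounded first and second derivatives on $\mathcal H$. Summing over the labels gives $|\nabla\log m|\le CDn$ and $\|\nabla^2\log m\|\le C(Dn)^2$.

A grid of mesh $c(DnV)^{-3}$ thus has the first two properties, and also satisfies $m(h)\le m(\hat h)\le2m(h^\circ)$. Sum this inequality over the corpora with $h^\circ=h'$ and $\boldsymbol w\in\mathcal E_{h'}$, and then over $h'$. □

Call a probability *negligible* if it is at most $C(DnV)^{-C_0-1}$. Suppose that some estimator $\check h$ satisfies $|\check h-h|\le a$ under every $P_h$, except with negligible probability. Apply Lemma 6 with $\mathcal E_{h'}=\{|\check h-h'|>a\}$. It shows that $|h^\circ-h|\le2a$ except with probability $C/(DnV)$. Hence $E|\hat h-h|^2\le C(a^2+1/V)$. The same argument applies to the coordinate $\eta$ alone. It remains to construct suitable estimators $\check h$.

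*Proof of Part 2* If $D\le CL$, the claims are trivial, because $\Delta/D\ge D^{-3}$. Otherwise, form $\lceil CL\rceil$ disjoint groups of equal size $D'\ge\max(2,cD/L)$. Let $\check r$ and $\check\lambda$ be the medians over the groups of $KVB$ and $A/(K-1)$.

Outside an event of negligible probability that depends only on $\boldsymbol\beta$, the bounds (A.3) and (A.6) hold with a factor $L^C$ in place of $O_*$. Given $\boldsymbol\beta$, the groups are independent, and each statistic is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality the medians are also within this distance, except with negligible probability. Thus
$$|\check r-r|^2\le L^C(1/V+\Delta/D),\qquad|\check\lambda/\lambda-1|^2\le L^C(\Delta+1/V),$$
and (2.3) completes the proof. □

*Proof of Part 3* We keep $\check r$ and improve $\check\lambda$ by estimating the trace of a high power of $M$. Unbiased estimates of such traces were used by Kong and Valiant (2017). The constants below do not depend on $C_1$, which is chosen last.

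If $V\le K^2L^{C_1}$ or $D\le KL^{C_1}$, then $1/(K^2\rho)\le1/V+1/(KD)$, and Part 2 suffices. So assume that neither inequality holds, and let $\ell=\lceil2L\rceil$. Condition on a $\boldsymbol\beta$ for which (A.3) holds with a factor $L^C$ and $\max_v\mu_v\le L^C/V$. This excludes an event of negligible probability. For large $C_1$ we have $|e_j|\le1/\ell$, and so

$$\Bigl|\frac{\operatorname{tr}M^\ell}{(K-1)\lambda^\ell}-1\Bigr|\le\frac CK\Bigl(\ell\Bigl|\sum_je_j\Bigr|+\ell^2\sum_je_j^2\Bigr)\le\frac{L^C}{\sqrt V}. \tag{A.7}$$

Form $\ell\lceil CL\rceil$ disjoint groups of size $D'\ge D/L^C$. These give $\lceil CL\rceil$ conditionally independent copies of $\Psi=\operatorname{tr}(\hat M_1\cdots\hat M_\ell)$, which has mean $\operatorname{tr}M^\ell$. Its variance is $\sum_{J\ne\emptyset}E\Psi_J^2$, where $\Psi_J$ has $\hat M_j-M$ in the positions $j\in J$ and $M$ elsewhere.

Replace the factors $\hat M_j-M$, one at a time, by $(C/D')^{1/2}\Gamma^{1/2}N_j\Gamma^{1/2}$, where the matrices $N_j$ have independent standard normal entries. Since $\Psi_J$ is linear in each factor, Lemma 5 shows that this does not decrease its second moment. Therefore
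$$\frac{E\Psi_J^2}{\lambda^{2\ell}}\le\prod_{j\in J}\frac{C\|\Gamma^{1/2}M^{i_j}\Gamma^{1/2}\|_F^2}{D'\lambda^{2i_j+2}},$$
where $i_j$ is the number of positions strictly between $j$ and the next element of $J$ in cyclic order.

A factor with $i_j=0$ is at most $a_0=L^C(K/D+1/\rho)$. We have $\|\Gamma\|_{\rm op}\le2\lambda+L^C/(nV)$ and $\|M^i\|_F^2\le CK\lambda^{2i}$ for $1\le i\le\ell$. So every other factor is at most $a_1=L^C\{K/D+K/(V\rho)\}$. For large $C_1$, we have $a_0\le1/2$ and $2\ell a_1\le1$.

A proper subset $J$ is a union of maximal runs, and a run of length $i$ contributes at most $a_0^{i-1}a_1$. Summing over the starting points and lengths of the runs, and adding the full set, gives
$$\lambda^{-2\ell}\operatorname{Var}\Psi\le2^{-\ell}+(1+2a_1)^\ell-1\le1/V+4\ell a_1.$$
Together with (A.7), this shows that the median $\check\Psi$ estimates $(K-1)\lambda^\ell$ with squared relative error at most $L^C\{1/V+1/(KD)\}$, except with negligible probability. The relative error of $\check\lambda=\{\max(\check\Psi,0)/(K-1)\}^{1/\ell}$ is no larger. Finally, $\Delta/D\le2/(KD)$ because $\rho\ge1$, and (2.3) applies. □

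### A.3 Proofs of the Lemmas in Section 4

*Proof of Lemma 1* Let $\pi$ be the $\mathrm{Beta}(\alpha,(K-1)\alpha)$ density, let $F(t)=\log t-E\log\theta_1$, and put
$$\psi(t)=\frac1{t(1-t)\pi(t)}\int_0^tF\pi.$$
Since $\{t(1-t)\pi\}'=\alpha(1-Kt)\pi$, we have

$$t(1-t)\psi'(t)+\alpha(1-Kt)\psi(t)=F(t). \tag{A.8}$$

Define
$$U_{kl}=\theta_k\theta_l\psi'(\theta_k)+\alpha(\theta_l-\theta_k)\psi(\theta_k),\qquad T(\theta_k,\theta_l)=K(U_{kl}+U_{lk}).$$
By (A.8), $\sum_{l\ne k}U_{kl}=F(\theta_k)$, which gives the identity.

We next bound the moments. As a function of $z=\int_0^t\pi$, the quantity $t(1-t)\pi(t)$ has derivative $\alpha(1-Kt)$. It is therefore concave, vanishes at $z=0$ and $z=1$, and has maximum $\alpha E|K\theta_1-1|/2$. This maximum is at least $c$, because $K\theta_1$ has variance at least $c$ and fourth moment at most $C$. Hence $t(1-t)\pi(t)\ge c\min(z,1-z)$. As $\int_0^1F\pi=0$,
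$$|\psi(t)|\le C\Bigl\{\frac1z\int_0^t|F|\pi+\frac1{1-z}\int_t^1|F|\pi\Bigr\}.$$
Hardy's inequality in the variable $z$ gives $\|\psi(\theta_1)\|_q\le C\|F(\theta_1)\|_q$. The gamma representation of $K\theta_1$ gives $\|F(\theta_1)\|_q\le2\|\log(K\theta_1)\|_q\le C_q$. By (A.8),
$$U_{kl}=\frac{\theta_l}{1-\theta_k}\{F(\theta_k)-\alpha(1-K\theta_k)\psi(\theta_k)\}+\alpha(\theta_l-\theta_k)\psi(\theta_k).$$
The ratio $\theta_l/(1-\theta_k)$ is a coordinate of a symmetric Dirichlet vector of dimension $K-1$. Hölder's inequality now gives $\|U_{kl}\|_q\le C_q/K$.

Finally, with $\theta_k+\theta_l$ held fixed,
$$U_{kl}(\theta_k\theta_l)^{\alpha-1}=\frac d{d\theta_k}\{(\theta_k\theta_l)^\alpha\psi(\theta_k)\}.$$
By the definition of $\psi$, the expression in braces vanishes at both endpoints. So the conditional mean is zero. □

*Proof of Lemma 2* Rescale so that $|b|=1$. Let $\varphi$ be the characteristic function of one unconditioned coordinate, whose variance is $\sigma^2=1/(2\eta+1)$. We have $\varphi(t)=1-\sigma^2t^2/2+O(t^4)$ near zero, and $|\varphi(t)|<1$ for $t\ne0$. Also $\varphi(t)=O(|t|^{-\eta})$ at infinity, since $\varphi$ is a multiple of $|t|^{1/2-\eta}J_{\eta-1/2}(|t|)$. By compactness, there is $\gamma\in(0,1]$ such that $|\varphi(t)|\le(1+t^2)^{-\gamma}$ for all $t$ and all $\eta\in[h_-,h_+]$.

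Take $\delta\le\gamma/6$. Call a set $\mathcal V$ of words *large* if $\sum_{\mathcal V}b_v^2\ge1/3$. For such a set, concavity of the logarithm gives

$$\prod_{v\in\mathcal V}|\varphi(b_vt)|\le(1+\delta t^2)^{-\gamma/(3\delta)}\le(1+\gamma t^2/6)^{-2}. \tag{A.9}$$

Thus the density $f_{\mathcal V}$ of the unconditioned sum $\sum_{\mathcal V}b_vy_v$ is continuous and at most $C$. Let $f$ be the density of the full sum. By Fourier inversion and dominated convergence, $f(0)\to(2\pi\sigma^2)^{-1/2}$ uniformly as $\delta\to0$. Fix $\delta$ so that $f(0)\ge c$.

If $\mathcal V$ is large, conditioning multiplies the joint density of the coordinates outside $\mathcal V$ by $f_{\mathcal V}(-\sum_{v\notin\mathcal V}b_vy_v)/f(0)\le C$. Split the vocabulary into two large sets. The Cauchy–Schwarz inequality and Hoeffding's lemma then give $E_ye^{\langle a,y\rangle}\le Ce^{|a|^2}$ for all $a$. This Gaussian tail bound implies the first claim.

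For $v\ne v'$, Fourier inversion gives
$$E_y[y_vy_{v'}]=-\frac1{2\pi f(0)}\int\varphi'(b_vt)\varphi'(b_{v'}t)\prod_{j\ne v,v'}\varphi(b_jt)\,dt,$$
$$E_yy_v^2-\sigma^2=-\frac1{2\pi f(0)}\int(\varphi''+\sigma^2\varphi)(b_vt)\prod_{j\ne v}\varphi(b_jt)\,dt.$$
The second claim follows from (A.9), $|\varphi'(t)|\le|t|$ and $|\varphi''(t)+\sigma^2\varphi(t)|\le t^2$. □

*Proof of Lemma 3* Condition on $\mathcal F$, and put $\tau_d=E_x|T_d|$. Write $|\Lambda|^q$ as an expectation over independent copies $(x^j,y^j)$, $j\le q$. Their parameters $(\zeta_j,\omega_j)$ equal $(\zeta,\omega)$ or its complex conjugate. Integrating one word of document $d$ under $Q$ produces the factor

$$1+\sum_{|J|\ge2}\Bigl(\prod_{j\in J}\zeta_jx_d^j\Bigr)\sum_v\bar p_{dv}g_{dv}^{|J|}\prod_{j\in J}y_v^j, \tag{A.10}$$

where $J\subset\{1,\dots,q\}$. Singletons do not contribute, because $\sum_v\bar p_{dv}g_{dv}y_v=s_d\langle b,y\rangle=0$. Define
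$$X_{dJ}=nR^{|J|}\sum_v\bar p_{dv}g_{dv}^{|J|}\prod_{j\in J}y_v^j,\qquad X_d=\sum_{|J|\ge2}|X_{dJ}|.$$

Raise (A.10) to the power $n$, multiply by $\prod_j(1+\omega_jT_d(x_d^j))$, and integrate over the $x_d^j$'s. In the binomial expansion, the term of order zero gives 1. The term of order one vanishes, because $T_d$ is even and $x_d$ is symmetric. The result therefore has modulus at most
$$1+(1+\tau_d)^q(e^{X_d}-1-X_d)\le\exp\{(1+\tau_d)^qX_d^2\},$$
where we used $e^t\le t+e^{t^2}$ and Bernoulli's inequality. Hence

$$E_Q|\Lambda|^q\le E_y\exp\Bigl\{2^q\sum_{d,J}(1+\tau_d)^qX_{dJ}^2\Bigr\}. \tag{A.11}$$

Given all but one of its copies of $y$, the variable $X_{dJ}$ is a linear form in the remaining copy. The squared norm of its coefficients is at most $a_{dJ}=n^2R^{2|J|}\sum_v\bar p_{dv}^2g_{dv}^{2|J|}$. Put $\Omega=2^q\sum_{d,J}(1+\tau_d)^qa_{dJ}$, and let
$$\mathcal A=\{\Omega\le c_0\}\cap\{\max_vb_v^2\le\delta|b|^2\}.$$
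On $\mathcal A$, Jensen's inequality and Lemma 2 show that the right side of (A.11) is at most 2.

It remains to bound $P(\mathcal A^c)$. Since $|b|^2\ge1/V$ and $Vb_v=O_*(1)$, the second condition fails with probability at most $C_qV^{-q}$. Since $R\le K$ and $\bar p_{dv}g_{dv}=s_db_v$,

$$\Omega\le C_qR^4\rho\cdot\frac1{DV}\sum_{d,v}(1+\tau_d)^q(Ks_d)^2(Vb_v)^2(1+Kg_{dv})^{2q}. \tag{A.12}$$

Choose a large constant $K_q$. For $K\le K_q$, use $Kg_{dv}\le K_q$. For $K>K_q$, use $Kg_{dv}=Ks_d\,Vb_v/(V\bar p_{dv})$ and the arithmetic–geometric mean inequality

$$\frac1{V\bar p_{dv}}\le3\prod_{k\ge3}(K\theta_{dk}\,V\beta_{kv})^{-1/(K-2)}. \tag{A.13}$$

For iid gamma variables $G_k$ with shape in $[h_-,h_+]$, and $0<j\le(K-2)h_-/2$, Jensen's inequality gives
$$E\prod_{k\ge3}G_k^{-j/(K-2)}\le\bigl(EG_1^{-h_-/2}\bigr)^{2j/h_-}\le C_j.$$
By the gamma representation, any fixed moment of the right side of (A.13) is therefore bounded once $K$ is large.

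Now write $V\beta_{kv}=G_{kv}/\bar G_k$, where $\bar G_k=V^{-1}\sum_vG_{kv}$. Except with probability $C_qV^{-q}$, we have $\bar G_1,\bar G_2\ge\eta/2$, and the geometric mean of $\bar G_3,\dots,\bar G_K$ is at most $2\eta$. On this event the summand in (A.12) is at most $C_q\Phi_d\Upsilon_v$. Here $\Phi_d$ is a fixed function of $\theta_d$, and $\Upsilon_v$ is a fixed function of $(G_{kv})_k$. If $K_q$ is large enough, both have moments of order $2q$ bounded by $C_q$.

Each of the two families is iid. By (A.1), their averages are at most $C_q$, except with probability $C_q(D^{-q}+V^{-q})$. Then $\Omega\le C_qc_q^4$, which is at most $c_0$ if $c_q$ is small enough. □

### A.4 Proof of Theorem 2

If the score in one coordinate has $L^1$ norm at most $a$ throughout $\mathcal H$, then changing that coordinate by $t$ changes the law of the corpus by at most $a|t|/2$ in total variation. Taking $|t|=c\min(1,1/a)$, Le Cam's two-point argument shows that the maximum risk is at least $c\min(1,a^{-2})$.

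*Proof of Part 1* The Fisher information for $\gamma$ in one $\mathrm{Dir}_\nu(\gamma,\dots,\gamma)$ vector is at most that in $\nu$ independent gamma variables, which is at most $C\nu$. The information in the corpus is therefore at most $CKV$ for $\eta$ and at most $CKD$ for $\alpha$. □

*Proof of Part 2* Apply Lemma 3 with $q=10$, and let $\rho_0=\min\{1,(c_{10}/2)^4\}$. On $\mathcal A$, (4.2) gives $E[|S_{12}|\mid\mathcal F]=E_Q|\Lambda_1|\le CR^{-2}$. Lemma 1 gives $\|S_{12}\|_2\le C\sqrt D$. By (4.1) and symmetry,
$$E|S|\le CK\bigl\{R^{-2}+\sqrt D\,(D^{-5}+V^{-5})\bigr\}\le C\bigl(K\sqrt\rho+1/K\bigr).$$
In the last step we used $K\le\min(D,V)$ and $D\le K^4V\le V^5$. The result follows. □

*Proof of Part 3* Keep the same event $\mathcal A$. Let $f=\sqrt V(\beta_1-\beta_2)/2$, so that $f_v=\sqrt Vb_vy_v$. Let $\Lambda_y$ be the density of the corpus given $\mathcal F$ and $y$, with respect to $Q$.

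For two independent copies of $y$, the calculation leading to (A.11) gives $E_Q\Lambda_{y^1}\Lambda_{y^2}\le\exp(\sum_dX_{d,\{1,2\}}^2)$. On $\mathcal A$, the square of this bound has expectation at most 2. Two applications of the Cauchy–Schwarz inequality, followed by Lemma 2, give
$$\begin{aligned}E[\langle\hat e,f\rangle^{24}\mid\mathcal F]&=E_Q\bigl\langle\hat e^{\otimes24},E_y[f^{\otimes24}\Lambda_y]\bigr\rangle\le\bigl\{E_y[\langle f^1,f^2\rangle^{24}E_Q\Lambda_{y^1}\Lambda_{y^2}]\bigr\}^{1/2}\\&\le\bigl\{2E_y\langle f^1,f^2\rangle^{48}\bigr\}^{1/4}\le C\Bigl(V^2\sum_vb_v^4\Bigr)^6.\end{aligned}$$
The last expression has expectation at most $CV^{-6}$. Hence $P(\mathcal A,\,|\langle\hat e,f\rangle|>V^{-1/8})\le CV^{-3}$. By (A.2), $|f|^2=r/2+O_*(V^{-1/2})$, so $P(|f|^2<r/4)\le CV^{-3}$. A union bound over the pairs of topics gives a total failure probability of at most $CK^2(V^{-3}+D^{-10})\le C(1/V+1/D)$. □

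### A.5 Proof of Theorem 3

Under C3, the numbers $D$, $n$ and $V$ are bounded by fixed powers of $K$. Also $n\le K^{1/2}V$, because $n^2=\rho K^4V/D\le K^3V$.

Write $X\prec a$, or $X=O_\prec(a)$, if for each $q\ge2$ and $\epsilon'>0$ we have $\|X\|_q\le K^{\epsilon'}a$ for all large $K$, uniformly in $h\in\mathcal H$ and in any indices. These bounds are preserved by conditional expectation and by taking maxima of polynomially many variables, and they can be added and multiplied. Let $N_2=Dn(n-1)/2$, so that $N_2\asymp K^4V\rho$.

**Proposition 1** *Under C3 and $P_h$,*
$$S+\frac{N_2}{K\alpha^2\eta}\{A-(K-1)\lambda(h)\}\prec K\rho+K^{3/4}\sqrt\rho.$$

*Proof.* We use the Rosenthal inequality for degenerate U-statistics (Giné et al. 2000, Section 2, together with decoupling). If the $X_i$'s are independent and $f_{ij}=f_{ji}$ is a function of $(X_i,X_j)$ that is centered in each argument, then for $q\ge2$,
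$$E\Bigl|\sum_{i<j}f_{ij}\Bigr|^q\le C_q\Bigl\{\Bigl(\sum_{i<j}Ef_{ij}^2\Bigr)^{q/2}+\sum_iE\Bigl(\sum_{j\ne i}E[f_{ij}^2\mid X_i]\Bigr)^{q/2}+\sum_{i<j}E|f_{ij}|^q\Bigr\}.$$

Put $\xi_{di}=w_{di}-p_d$, and condition on the $\theta_d$'s and $\boldsymbol\beta$. If $H$ is symmetric and its rows have norm at most $a$, then $\xi^\top H\xi'$ is bounded by $4a$. Its second moment given either word is at most $4a^2\max_{d,v}p_{dv}$, and $\max_{d,v}p_{dv}\prec1/V$. Consequently, for a sum over $N'\ge V$ distinct pairs of positions, with matrices that depend only on the latent variables and have row norms $\prec a$,

$$\sum\xi^\top H\xi'\prec a\sqrt{N'/V}. \tag{A.14}$$

*Step 1: Replacing $S_{12}$ by $Z_{12}$.* Fix $j\ge2$, and apply Lemma 3 with $q\ge2j$. For large $K$ we have $R=c_q\rho^{-1/4}$. By (4.2), the contribution to $E|S_{12}-Z_{12}|^j$ of the event $\mathcal A\cap\{|\Lambda_0-1|\le1/2\}$ is at most
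$$2^jE\bigl[1_{\mathcal A}E_Q|\Lambda_1-Z_{12}-Z_{12}(\Lambda_0-1)|^j\bigr]\le C_q\rho^j.$$
On $\mathcal A$, the conditional probability that $|\Lambda_0-1|>1/2$ is at most $\|\Lambda_0\|_{L^2(Q)}Q(|\Lambda_0-1|>1/2)^{1/2}$. So the complementary event has probability at most $C_q(K^{-q}+\rho^{q/4})$. This is smaller than any given negative power of $K$ if $q$ is large. The $L^{2j}$ norms of $S_{12}$ and $Z_{12}$ are at most $C_jDn^2$, by Lemma 1 and the formula in Step 2. Therefore $S_{12}-Z_{12}\prec\rho$.

*Step 2: The form of $Z_{12}$.* Since $E_xT_d=0$ and odd functions of $x_d$ have mean zero,
$$Z_{12}=\sum_d\sum_{i<j}w_{di}^\top H_d^{12}w_{dj},\qquad H_d^{12}(v,v')=\kappa_d^{12}\frac{b_vb_{v'}}{\bar p_{dv}\bar p_{dv'}}E_y[y_vy_{v'}],$$
where $\kappa_d^{12}=s_d^2E_x[T_dx_d^2]\prec K^{-2}$. By (A.2) and (A.13), $1/(V\bar p_{dv})=1+O_\prec(K^{-1/2})$. The hypothesis of Lemma 2 fails with probability smaller than every negative power of $K$. Hence

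$$H_d^{12}(v,v')=\frac{\kappa_d^{12}(Vb_v)^2}{2\eta+1}1\{v=v'\}+O_\prec\bigl(K^{-5/2}1\{v=v'\}+K^{-2}V^{-1}\bigr). \tag{A.15}$$

Because $\langle b,y\rangle=0$, we have $H_d^{12}\bar p_d=0$. We may therefore replace $w_{di}$ by $\xi_{di}+(p_d-\bar p_d)$. The entries of $p_d-\bar p_d$ are $\prec1/(KV)$, and those of $H_d^{12}(p_d-\bar p_d)$ are $\prec1/(K^3V)$. The terms with no $\xi$ thus sum to $O_\prec(\rho)$. By (A.1), the terms with one $\xi$ sum to a quantity that is
$$\prec\frac{n\sqrt{Dn}}{K^3V}=\frac{\sqrt{\rho n/V}}K\le K^{-3/4}\sqrt\rho.$$
With $\bar H_d=K^{-1}\sum_{k<l}H_d^{kl}$, we obtain

$$\frac1K\sum_{k<l}S_{kl}=\sum_d\sum_{i<j}\xi_{di}^\top\bar H_d\,\xi_{dj}+O_\prec\bigl(K\rho+K^{3/4}\sqrt\rho\bigr). \tag{A.16}$$

*Step 3: Averaging over pairs of topics.* Fix $d$ and $v$. Let $Y$ be the average over $k<l$ of $K^2\kappa_d^{kl}\{V(\beta_{kv}+\beta_{lv})/2\}^2$. We claim that $Y-EY\prec K^{-1/2}$.

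The variable $Y$ is an average of averages over $j=\lfloor K/4\rfloor$ disjoint pairs, so it suffices to treat one of the latter. The vector $\theta_d$ consists of iid gamma variables of shape $\alpha$ and rate $K\alpha$, conditioned to sum to 1. Let $f_a$ be the gamma density with shape $a$ and this rate. Conditioning multiplies the joint density of $2j$ coordinates by at most $\sup f_{(K-2j)\alpha}/f_{K\alpha}(1)$, which is bounded by Stirling's formula.

Truncate the summands at $\pm K^{\epsilon'}$. Under $P_h$, this changes them in $L^q$ by less than any negative power of $K$. Under the unconditioned law the truncated summands are iid, so by (A.1) their average is within $C_qK^{\epsilon'-1/2}$ of a constant in $L^q$. The density bound transfers this to $P_h$, and the claim follows.

To compute the mean, note that $|\theta|^2-(\theta_k-\theta_l)^2/2$ depends only on $\theta_k+\theta_l$ and the other coordinates. By Lemma 1,
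$$\frac1K\sum_{k<l}E\kappa_d^{kl}=\frac2K\sum_{k<l}E\bigl[T(\theta_k,\theta_l)|\theta|^2\bigr]=2\frac\partial{\partial\alpha}E|\theta|^2=-\frac{2(K-1)}{(K\alpha+1)^2}.$$
Also
$$\frac{E(Vb_v)^2}{2\eta+1}=\frac{1+r/2}{2\eta+1}=\frac1{2\eta}+O(1/V).$$
By (A.15), the rows of $\bar H_d+(K\alpha^2\eta)^{-1}I$ therefore have norm $\prec K^{-3/2}+K^{-1}V^{-1/2}\le2K^{-3/2}$. By (A.14), replacing $\bar H_d$ by $-(K\alpha^2\eta)^{-1}I$ in (A.16) costs $O_\prec(\sqrt{K\rho})$.

*Step 4: Identifying the statistic.* Center (A.5) at $\mu$, take the trace, and substitute $w_{di}-\mu=\xi_{di}+(p_d-\mu)$. This expresses $A$ as $N_2^{-1}\sum_d\sum_{i<j}\langle\xi_{di},\xi_{dj}\rangle$ plus three kinds of terms.

- The products of two $\xi$'s from different documents contribute $O_\prec(1/(Dn\sqrt V))$, by (A.14).
- The terms with one $\xi$ contribute $O_\prec(1/(V\sqrt{KDn}))$, by (A.1) and (A.2).
- The terms with no $\xi$ contribute $(K-1)\lambda+O_\prec(\lambda)$. Indeed, by Lemma 4 and (A.1), the average of $|p_d-\mu|^2$ is $\operatorname{tr}M+O_\prec(\lambda\sqrt{K/D})$, and (A.3) controls $\operatorname{tr}M$. The between-document average is $O_\prec(1/(DKV))$, since $\sum_d(p_{dv}-\mu_v)\prec V^{-1}\sqrt{D/K}$.

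After multiplication by $N_2/K$, the three errors are $\prec\sqrt{K\rho}$, $\prec K^{3/4}\sqrt\rho$ and $\prec K\rho$, respectively. Substitute into (A.16) and take conditional expectations as in (4.1). □

We now prove the theorem. Note that $\mathcal I\asymp K^2\rho\ge K^\epsilon$, that $\Delta\le C/\mathcal I$, and that $L=O(\log K)$. The error bound in Proposition 1 is at most $CK^{-\epsilon/4}\mathcal I^{1/2}$.

*Proof of Part 1* By Theorem 1, $\hat h$ is interior with probability tending to 1. In that case $|\partial_\alpha\log m(h^\circ)|\le1$, by Lemma 6.

Let $\mathcal E_h$ be the set of corpora for which the left side of Proposition 1 exceeds $K^{-\epsilon/8}\mathcal I^{1/2}$ in absolute value. Uniformly in $h$, the probability $P_h(\mathcal E_h)$ is smaller than every negative power of $K$. Lemma 6 gives $P_{h_0}(\boldsymbol w\in\mathcal E_{h^\circ})\to0$. Since $N_2/K\asymp KV\mathcal I$, it follows that
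$$KV\,|A-(K-1)\lambda(h^\circ)|=o_P(\mathcal I^{-1/2}).$$

Next, $L^C(1/V+\Delta/D)=o(1/\mathcal I)$ under C3. By (A.3), (A.6) and Part 2 of Theorem 1,
$$|KVB-r(h^\circ)|\le|KVB-r(h_0)|+C|\eta^\circ-\eta_0|=o_P(\mathcal I^{-1/2}).$$
Now apply (2.3) at $h^\circ$, and use $|h^\circ-\hat h|\le(DnV)^{-3}$. □

*Proof of Part 2* Put $Z_*=-(VN_2)^{1/2}\{A-(K-1)\lambda(h_0)\}$. Let $h_t=(\eta_0,\alpha_0+t\mathcal I^{-1/2})$, and let $E_t$ denote expectation under $h_t$. From (2.1), uniformly for $|t|\le t_0$,
$$(VN_2)^{1/2}(K-1)\{\lambda(h_t)-\lambda(h_0)\}=-t+o(1).$$
By (A.3) and (A.6), $E_tZ_*^2$ is bounded. Since $KVB-r(h_0)=o_P(\mathcal I^{-1/2})$, a Taylor expansion of (2.2) gives $Z=Z_*+o_P(1)$.

Let $\varepsilon_t=\partial_t\log m(h_t)-(Z_*-t)$. Proposition 1 shows that $E_t|\varepsilon_t|\to0$ uniformly for $|t|\le t_0$. The process
$$Y_t=\frac{m(h_t)}{m(h_0)}\exp(-tZ_*+t^2/2)$$
satisfies $Y_0=1$ and $\partial_tY_t=\varepsilon_tY_t$. So for every $a>0$,

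$$E_0\Bigl[1\{|Z_*|\le a\}\sup_{|t|\le t_0}|Y_t-1|\Bigr]\le e^{at_0+t_0^2/2}\int_{-t_0}^{t_0}E_t|\varepsilon_t|\,dt\to0. \tag{A.17}$$

Since $Z_*$ is tight, the result follows. □

*Proof of Part 3* For continuous $\phi$ with compact support, (A.17) gives
$$E_0\bigl[\phi(Z_*)e^{tZ_*-t^2/2}\bigr]-E_t\phi(Z_*)\to0.$$
The variable $Z_*$ is also tight under $h_t$. Letting $\phi$ increase to 1, we find that every subsequential limit law of $Z_*$ under $h_0$ has moment generating function $e^{t^2/2}$. Hence $Z$ is asymptotically standard normal, and by Part 1 so is $\mathcal I^{1/2}(\hat\alpha-\alpha_0)$. The interval is valid because $\tilde h$ is consistent. □

## References

Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models—going beyond SVD. In *Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science*.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory* **64** 4872–4894.

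Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research* **3** 993–1022.

Cai, T. T., Ke, Z. T. and Turner, P. (2024). Testing high-dimensional multinomials with applications to text analysis. *Journal of the Royal Statistical Society, Series B* **86**. arXiv:2301.01381.

da Silva, E. S., Kuśmierczyk, T., Hartmann, M. and Klami, A. (2023). Prior specification for Bayesian matrix factorization via prior predictive matching. *Journal of Machine Learning Research* **24**. arXiv:1910.12263.

Döbler, C. (2015). Stein's method of exchangeable pairs for the Beta distribution and generalizations. *Electronic Journal of Probability* **20**.

Doss, H. and Park, Y. (2018). An MCMC approach to empirical Bayes inference and Bayesian sensitivity analysis via empirical processes. *The Annals of Statistics* **46** 1630–1663.

George, C. P. and Doss, H. (2018). Principled selection of hyperparameters in the latent Dirichlet allocation model. *Journal of Machine Learning Research* **18**(162) 1–38.

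Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

Huang, Q., Kakade, S. M., Kong, W. and Valiant, G. (2018). Recovering structured probability matrices. In *Innovations in Theoretical Computer Science*. arXiv:1602.06586.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *The Annals of Statistics* **45** 2218–2247.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* **162** 431–461.

Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

Nguyen, V. and Ho, N. (2027). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

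Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* **22** 146–163.

Tang, J., Meng, Z., Nguyen, X., Mei, Q. and Zhang, M. (2014). Understanding the limiting factors of topic modeling via posterior contraction analysis. In *Proceedings of the 31st International Conference on Machine Learning*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wallach, H. M. (2006). Topic modeling: Beyond bag-of-words. In *Proceedings of the 23rd International Conference on Machine Learning*.

Xia, W. and Doss, H. (2020). Scalable hyperparameter selection for latent Dirichlet allocation. *Journal of Computational and Graphical Statistics* **29** 875–895.
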